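# Adaptive Sampling for Free Energy Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many Gibbs samples are needed to learn the log-partition function of a $d$-parameter model in the $L_\infty$ norm, for every fixed $d\ge2$. When the sufficient statistics lie in $[0,n]$ and the parameters range over the unit cube, error $\epsilon$ takes $\Theta(n\log^2 n/\epsilon^2)$ samples if $d=2$, and $\Theta(n^{d/2}\log n/\epsilon^2)$ samples if $d\ge3$. An entire two-parameter surface therefore costs at most a factor $O(\log^2 n)$ more than one of its values. Any design fixed in advance needs $\Omega(n^d/\epsilon^2)$ samples, so adaptivity gives a nearly quadratic saving in $n$. Our method carries adaptive secant approximation from convex regression to Gibbs families, where the secant error measures the overlap between distributions.

## 1 Introduction

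Ising models, lattice gases and exponential random graphs give a configuration $\sigma$ a probability proportional to $\exp\langle\theta,H(\sigma)\rangle$, where $\theta$ consists of a few parameters, such as a coupling strength and an external field. The normalizing constant $Z(\theta)$ is often needed for all $\theta$ at once, since $\log Z$ determines both the phase diagram and the likelihood function. The usual practice is to simulate at a collection of parameter values and combine the runs by reweighting (Ferrenberg and Swendsen, 1989; Geyer and Thompson, 1992; Shirts and Chodera, 2008).

This leaves the question of where to simulate, and how many samples the best choice requires. For one parameter the answer is essentially known. To our knowledge, it has remained open for every larger number of parameters. We settle it here.

Formally, let $\nu$ be an unknown probability measure on $[0,n]^d$, which represents the law of $H$ at $\theta=0$. Define
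$$f(\theta):=\log\int e^{\langle\theta,x\rangle}\,d\nu(x),\qquad p_\theta(x):=e^{\langle\theta,x\rangle-f(\theta)},\qquad d\mu_\theta:=p_\theta\,d\nu .$$
Then $f=\log(Z/Z(0))$ is convex, $f(0)=0$, and $0\le\partial_if\le n$. The parameter set is $\Theta:=[0,1]^d$; any box reduces to this one by an affine change of coordinates.

At step $t$, an algorithm chooses $\theta_t$ and observes a fresh sample $X_t\sim\mu_{\theta_t}$. At a stopping time $\tau$ it returns a function $\widehat f$. We call it *$(\epsilon,\delta)$-correct* if, for every $\nu$,
$$\mathbb P\Big[\sup_{\theta\in\Theta}|\widehat f(\theta)-f(\theta)|\le\epsilon\Big]\ge1-\delta .$$
Such an estimate gives the posterior density within a factor $e^{2\epsilon}$, simultaneously for every prior on $\Theta$ and every observed configuration. An algorithm is *passive* if its list of queries is independent of the samples, and *active* in general.

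The paper makes three contributions.

- We give an active algorithm that uses $O(n\log n\cdot\log(n/\delta)/\epsilon^2)$ samples for $d=2$, and $O(n^{d/2}\log(n/\delta)/\epsilon^2)$ samples for $d\ge3$. It assumes nothing further about $\nu$, so phase transitions are allowed.
- We prove a lower bound for all active algorithms that matches in $n$, $\epsilon$ and $\delta$, including the logarithms.
- We show that the passive sample complexity is $n^d/\epsilon^2$, up to logarithmic factors.

Our guarantees are minimax, and they count samples rather than arithmetic operations.

### 1.1 Related Work

Our starting point is the work of Simchowitz, Jamieson, Suchow and Griffiths (2018) on learning a univariate convex function from noisy evaluations. They cover the domain adaptively by intervals of small midpoint secant error, and show that active sampling pays for average curvature while passive sampling pays for maximal curvature. We take from them this principle, their lemma that one secant error controls a whole cell, and their lower bound argument over a hypercube of local alternatives. They do not consider partition functions. In our problem $f$ is never evaluated. Only its local differences can be measured, so errors travel from cell to cell.

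For one parameter, Štefankovič, Vempala and Vigoda (2009) used secant approximations of $\log Z$ to build short adaptive cooling schedules. After work of Huber (2015) and Kolmogorov (2018), Harris and Kolmogorov (2024) estimated the whole curve from $O(q\log h/\epsilon^2)$ samples, where $q$ is the range of $\log Z$ and $h$ bounds the Hamiltonian. This is the closest earlier result. Harris et al. (2026) and Guo et al. (2026) have since shown that passive sampling does essentially as well for a partition ratio, and the latter prove optimality over a broad range of parameters.

These methods extend to $d\ge2$ only at a polynomial loss. Running them along a grid of parallel lines costs $\widetilde O(n^d\epsilon^{-d-1})$. Estimating $f$ separately at the $(n/\epsilon)^{d/2}$ vertices of an ideal polyhedral approximation costs $\widetilde O(n^{d/2+1}\epsilon^{-d/2-2})$. The statistical literature treats several parameters, with limit theorems for a fixed design and proposals for choosing it (Gill, Vardi and Wellner, 1988; Gelman and Meng, 1998; Buta and Doss, 2011). We know of no minimax bounds there.

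Several of our tools are classical.

- Parametrizing a convex function by its proximal map goes back to Minty (1962). Using this to place design points is the functional form of the polytope constructions of Dudley (1974) and Bronshtein and Ivanov (1975).
- Our search uses continuous exponential weights, as in Hazan, Agarwal and Kale (2007).
- Our local estimates combine the acceptance ratio identity of Bennett (1976) with the unbiased estimator of a log-probability from inverse binomial sampling (DeGroot, 1959).
- Effective resistance is known to govern estimation from noisy differences (Barooah and Hespanha, 2007). The rate for $d=2$ was suggested by the maximum of the planar Gaussian free field (Bolthausen, Deuschel and Giacomin, 2001).

## 2 Efficiently Learning a Log-Partition Function

Throughout, $d\ge2$ is fixed, $n\ge2$ is an integer, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$. The positive constants $c,C,n_0$, and those hidden in $\lesssim$, depend only on $d$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm.

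For a list of points $S=(\theta_1,\dots,\theta_k)$ with $k\ge2$, define the secant error at the barycenter by
$$\Delta(f,S):=\frac1k\sum_jf(\theta_j)-f\Big(\frac1k\sum_j\theta_j\Big).$$
For two points it has a direct probabilistic meaning:
$$\sqrt{p_ap_b}=e^{-\Delta(f,(a,b))}\,p_{(a+b)/2},\qquad\text{so}\qquad\int\sqrt{p_ap_b}\,d\nu=e^{-\Delta(f,(a,b))}.\tag{1}$$
The next lemma shows that this one number controls the whole convex hull of $S$. For $k=2$, its first inequality is Lemma 2.1 of Simchowitz et al. (2018).

**Lemma 2.1.** *If $\theta=\sum_j\lambda_j\theta_j$ is a convex combination of $S$, then*
$$\sum_j\lambda_jf(\theta_j)-f(\theta)\le k\Delta(f,S)\qquad\text{and}\qquad p_\theta\le e^{k\Delta(f,S)}\sum_jp_{\theta_j}.$$

Thus samples from the corners of a cell can be reweighted to any point inside it. A secant error of constant size is enough, however small $\epsilon$ may be. To control the accumulation of errors, we also want the cells to be connected like a grid.

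**Definition 1 (Mesh).** Let $m\ge2$ be a power of two and let $V:=\{0,\dots,m-1\}^d$. A family of *anchors* $(\theta_v)_{v\in V}$ in $\Theta$ is a *$B$-mesh of side $m$* if:

1. the $i$-th coordinate of $\theta_v$ is $0$ whenever $v_i=0$, and is $1$ whenever $v_i=m-1$;
2. for every unit cube of $V$, the list $S$ of its $2^d$ anchors has $\Delta(f,S)\le B$.

The convex hulls of these lists are the *cells*. They may overlap or be degenerate.

**Lemma 2.2.** *The cells of a mesh cover $\Theta$.*

Both lemmas are proved in Section 6. Informally, our results say the following.

> *An **active** algorithm can find a mesh of side about $\sqrt n$, because $f$ cannot be highly curved **on average**. A **passive** algorithm must allow for the **largest** possible curvature everywhere, and pays for a mesh of side about $n$.*

### 2.1 Examples

**Independent spins.** If $\nu=\mathrm{Bin}(n,1/2)^{\otimes d}$, the Hessian of $f$ has order $n$ throughout $\Theta$. A uniform grid of spacing about $n^{-1/2}$ is an $O(1)$-mesh. Perturbations of this example give our active lower bound.

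**Coexisting phases.** Let $\nu$ give each $x\in\{0,n/2,n\}^d$ a mass proportional to $e^{-\langle\zeta,x\rangle}$. Then $f$ is within $O(1)$ of a piecewise linear function with a vertex at $\zeta$. The central atom has appreciable probability only when $|\theta-\zeta|\lesssim1/n$. Hiding $\zeta$ gives our passive lower bound.

## 3 Main Results

Let $R_2(x):=\log_2x$, and let $R_d(x):=1$ for $d\ge3$. Define
$$N_d(n,\epsilon,\delta):=\frac{n^{d/2}\,R_d(n)\,\log(n/\delta)}{\epsilon^2}.$$

**Theorem 3.1.** *There is an $(\epsilon,\delta)$-correct algorithm that queries only points of $\Theta$ and always draws at most $C\,N_d(n,\epsilon,\delta)$ samples. It uses $O(\log(n/\delta))$ rounds of adaptivity.*

The algorithm first finds a mesh and then estimates $f$ on it. The two stages have the following guarantees.

**Theorem 3.2 (Finding a mesh).** *There is a constant $B=B(d)$ and a procedure that returns a $B$-mesh of side $m\le2(\sqrt n+1)$ with probability at least $1-\delta$. It draws at most $Cn^{d/2}\log(n/\delta)$ samples, in $O(\log(n/\delta))$ rounds.*

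**Proposition 3.3.** *Given a $B$-mesh of side $m$, one can estimate $f$ uniformly on $\Theta$ to error $\epsilon$, with probability at least $1-\delta$, from*
$$C(d,B)\,m^d\,R_d(m)\,\log(m/\delta)/\epsilon^2$$
*samples. They are drawn in a single round, at points of $\Theta$ determined by the mesh.*

No algorithm improves on Theorem 3.1 by more than a constant factor.

**Theorem 3.4.** *Let $n\ge n_0$. Every $(\epsilon,\delta)$-correct algorithm, even one that may query all of $\mathbb R^d$, satisfies*
$$\sup_\nu\mathbb E_\nu[\tau]\ge c\,N_d(n,\epsilon,\delta).$$
*This remains true if $\nu$ is promised to be supported on $\{0,\dots,n\}^d$.*

### 3.1 Comparison with Estimating a Single Value

One value of $f$ already costs $\Omega(n\log(1/\delta)/\epsilon^2)$ samples (Remark A.1). With two parameters, all the other values therefore come at an overhead of at most $O(\log^2n)$. One of these logarithms is the price of being correct on many cells at once. The other is the effective resistance of a planar grid, which explains why it disappears for $d\ge3$.

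### 3.2 The Cost of Passive Designs

**Theorem 3.5.** *Let $n\ge n_0$. Every $(\epsilon,\delta)$-correct passive algorithm, possibly randomized, has*
$$\mathbb E[\tau]\ge c\,n^d\log(1/\delta)/\epsilon^2 .$$
*Some $(\epsilon,\delta)$-correct passive algorithm uses at most $Cn^dR_d(n)\log(n/\delta)/\epsilon^2$ samples.*

The lower bound is proved in Section 5.2. For the upper bound, let $m$ be the least power of two with $m\ge n+1$, and set $\theta_v=v/(m-1)$. Since $0\le\partial_if\le n$, the function $f$ varies by at most $d$ on each cell. This is therefore a $d$-mesh for every $\nu$, and Proposition 3.3 applies.

## 4 Proximal Secant Approximation

Recursive bisection is wasteful in higher dimensions, since a slanted ridge of $f$ can force about $n^{d-1}$ cubes. We instead take a regular grid in an auxiliary variable $u\in[0,2]^d$, and send each grid point to an approximate minimizer over $\Theta$ of
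$$F_u(\theta):=f(\theta)+\tfrac n2|\theta-u|^2 .$$

### 4.1 Building a Mesh without Noise

Let $m$ be the least power of two with $m\ge\sqrt n+1$, and put $u_v:=2v/(m-1)$ for $v\in V$. Call $\theta\in\Theta$ *$A$-optimal for $u$* if $F_u(\theta)\le\min_\Theta F_u+A$.

**Lemma 4.1.** *Suppose that $\theta_v$ is $A$-optimal for $u_v$, for each $v\in V$. Reset its $i$-th coordinate to $0$ when $v_i=0$, and to $1$ when $v_i=m-1$. The result is a $(2A+8d)$-mesh.*

*Proof.* We have $\partial_iF_u=\partial_if+n(\theta_i-u_i)$. On $\Theta$, this is nonnegative if $u_i=0$ and nonpositive if $u_i=2$. The resets therefore preserve $A$-optimality, and they ensure the first condition of Definition 1.

Fix a unit cube of $V$ and one of its corners $v$. Put $u=u_v$, and let $\theta^*$ minimize $F_u$ on $\Theta$. Let $w$ be any corner of the cube, and put $u'=u_w$, so that $n|u'-u|^2\le4d$. By strong convexity,
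$$\gamma:=F_u(\theta_w)-F_u(\theta^*)\ge\tfrac n2|\theta_w-\theta^*|^2 .$$
Consequently,
$$\begin{aligned}\gamma&=F_{u'}(\theta_w)-F_{u'}(\theta^*)+n\langle u'-u,\theta_w-\theta^*\rangle\\&\le A+n|u'-u|^2+\tfrac n4|\theta_w-\theta^*|^2\ \le\ A+4d+\gamma/2 .\end{aligned}$$
So every anchor of the cube is $(2A+8d)$-optimal for the same $u$. Since $F_u-f$ is convex, their list $S$ satisfies $\Delta(f,S)\le\Delta(F_u,S)\le2A+8d$. ∎

### 4.2 Building a Mesh with Noise

We can afford only $O(\log(n/\delta))$ samples to find each anchor. A sample from $\mu_\theta$ is an unbiased estimate of $\nabla f(\theta)$, but its variance can have order $n^2$. The useful fact is that it satisfies the subgradient inequality toward any fixed point, up to an error whose upper tail is exponential with unit scale.

Let $C_0\ge1$ be the absolute constant of Lemma 6.1. Set $A:=8(d+1)^2$ and $\eta:=1/(4(d+1)C_0)$.

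> **Algorithm 1: Finding one anchor**
>
> **Input:** $u\in[0,2]^d$ and a number of steps $T$. Let $w_1\equiv1$ on $\Theta$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\theta_t$ be the mean of the density proportional to $w_t$, and draw $X_t\sim\mu_{\theta_t}$.
> 2. Set $g_t:=X_t+n(\theta_t-u)$ and $\ell_t(\theta):=\max\{\langle g_t,\theta-\theta_t\rangle/A,\,-1\}$.
> 3. Set $w_{t+1}:=w_te^{-\eta\ell_t}$.
>
> **Return** a centerpoint of $\theta_1,\dots,\theta_T$.

A *centerpoint* is a point such that every closed halfspace containing it contains at least $T/(d+1)$ of the $\theta_t$, counted with multiplicity. One always exists (Matoušek, 2002, Section 1.4), and it lies in their convex hull.

**Lemma 4.2.** *If $T\ge4d(d+1)\eta^{-1}\log n$, then Algorithm 1 returns an $A$-optimal point for $u$ with probability at least $1-e^{-T}$.*

*Proof.* Let $\theta^*$ minimize $F_u$ on $\Theta$, and put $\gamma_t:=F_u(\theta_t)-F_u(\theta^*)\ge0$. Let $T_{\rm bad}$ count the steps with $\gamma_t>A$. We bound $\sum_t\ell_t(\theta^*)$ from both sides.

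For the upper bound, let
$$\xi_t:=\langle X_t,\theta^*-\theta_t\rangle-f(\theta^*)+f(\theta_t)=\log\frac{p_{\theta^*}(X_t)}{p_{\theta_t}(X_t)} .$$
Convexity of the quadratic term in $F_u$ gives $\langle g_t,\theta^*-\theta_t\rangle\le\xi_t-\gamma_t$. Hence $\ell_t(\theta^*)\le\xi_t^+/A-\mathbb 1\{\gamma_t>A\}$.

Given the past, $e^{\xi_t}$ has mean $1$, so $e^{\xi_t^+}$ has mean at most $2$. By Markov's inequality, $\sum_t\xi_t^+\le2T$ except with probability $(2/e^2)^T\le e^{-T}$. On that event,
$$\sum_t\ell_t(\theta^*)\le 2T/A-T_{\rm bad}.\tag{2}$$

For the lower bound, note that each $\ell_t$ is convex, so each $w_t$ is log-concave. If $\theta$ has density proportional to $w_t$, then for any value of $g_t$ the variable $\langle g_t,\theta-\theta_t\rangle/A$ is a centered linear image of a log-concave vector. Lemma 6.1 gives $\int w_{t+1}\le(1+C_0\eta^2)\int w_t$.

The coordinates of $g_t$ lie in $[-2n,2n]$. Hence $\ell_t\le\ell_t(\theta^*)+2d/A$ on the set $\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le1/n\}$, which has volume at least $n^{-d}$. Therefore
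$$-d\log n-\eta\sum_t\ell_t(\theta^*)-\frac{2d\eta T}{A}\ \le\ \log\int_\Theta w_{T+1}\ \le\ C_0\eta^2T.\tag{3}$$

Together, (2) and (3) give
$$\frac{T_{\rm bad}}T\le\frac{2d+2}A+C_0\eta+\frac{d\log n}{\eta T}\le\frac3{4(d+1)} .$$
The $A$-optimal points form a compact convex set. Any point outside this set lies in a closed halfspace disjoint from it. That halfspace contains at most $T_{\rm bad}<T/(d+1)$ of the $\theta_t$, so the point is not a centerpoint. ∎

*Proof of Theorem 3.2.* Run Algorithm 1 in parallel for all $u_v$, with $T=\lceil C\log(n/\delta)\rceil$. For $C$ large, Lemma 4.2 applies and $m^de^{-T}\le\delta$. Now apply Lemma 4.1. ∎

### 4.3 Estimation on a Mesh: Proof of Proposition 3.3

Orient each edge of the grid $V$ in the direction of increasing coordinates. For an edge $e=(v,w)$, let $D_e:=f(\theta_w)-f(\theta_v)$. We recover $f$ at the anchors by averaging sums of these differences over many paths. The weights come from the next lemma, proved in Section 6.4.

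**Lemma 4.3.** *For each $v\in V$ there are coefficients $b^v_e$ such that, for every $\varphi:V\to\mathbb R$,*
$$\varphi(v)-\varphi(0)=\sum_{e=(x,y)}b^v_e\,(\varphi(y)-\varphi(x)).$$
*They satisfy $\max_e|b_e^v|\le4$ and $\sum_e(b^v_e)^2\le CR_d(m)$.*

The paths have length of order $m$, while each edge receives only about $r$ samples, with $r$ polylogarithmic in $m$. A plug-in estimate of $D_e$ can have a bias of order $1/r$, which may accumulate along the paths. We therefore use an unbiased estimate.

Flip a coin with heads probability $\alpha>0$ until it first lands heads. If $N$ tails come first, call $U:=-\sum_{k=1}^N1/k$ the *score* of the run. Then
$$\mathbb E[U]=-\sum_{k\ge1}\frac{(1-\alpha)^k}k=\log\alpha,\qquad\mathbb P[|U|\ge k]\le(1-\alpha)^k\quad(k=1,2,\dots).\tag{4}$$

Put $B':=2^dB$, $\Gamma:=2B'+5$ and $\kappa:=\frac12e^{-\Gamma-2B'}$. In this subsection, constants may also depend on $B$.

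> **Algorithm 2: Estimation on a mesh**
>
> **Input:** a $B$-mesh of side $m$. Let $r:=\lceil CR_d(m)\log(m/\delta)/\epsilon^2\rceil$.
>
> 1. For each edge $e=(v,w)$, write $a=\theta_v$ and $b=\theta_w$, and do the following with fresh samples.
>    - Let $\widetilde D_e$ be the median of $\langle b-a,X\rangle$ over $r$ samples at $(a+b)/2$.
>    - Draw $\lceil2r/\kappa\rceil$ samples at $a$. For each, flip a coin with heads probability $\min\{1,e^{\langle b-a,X\rangle-\widetilde D_e}\}$. Let $U_1,\dots,U_r$ be the scores of the first $r$ runs.
>    - Do the same at $b$, with heads probability $\min\{1,e^{\widetilde D_e-\langle b-a,X\rangle}\}$, to obtain $U'_1,\dots,U'_r$. If either sequence has fewer than $r$ heads, return an arbitrary function.
>    - Set $\widehat D_e:=\widetilde D_e+\frac1r\sum_i(U_i-U_i')$.
> 2. For each $v\in V$, set $\widehat f_v:=\sum_eb^v_e\widehat D_e$.
> 3. For each unit cube $Q\subset V$, draw $r$ fresh samples $X_{v,i}$ at each of its anchors. For $\theta$ in the corresponding cell, set
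> $$\widehat f(\theta):=\log\left(\frac1r\sum_{v\in Q}\sum_{i=1}^r\frac{e^{\langle\theta,X_{v,i}\rangle}}{\sum_{w\in Q}e^{\langle\theta_w,X_{v,i}\rangle-\widehat f_w}}\right).$$
> If $\theta$ lies in several cells, use the first in a fixed order.

By Lemma 2.2, this defines $\widehat f$ on all of $\Theta$. The algorithm uses $O(m^dr)$ samples, all of which can be requested in advance. We analyze the three steps in turn.

**Edges.** Lemma 2.1 gives $\Delta:=\Delta(f,(a,b))\le B'$. Let $\xi(x):=\langle b-a,x\rangle-D_e=\log(p_b/p_a)(x)$. By (1), both $e^{\xi/2}$ and $e^{-\xi/2}$ have mean $e^\Delta$ under $\mu_{(a+b)/2}$. So a midpoint sample has $|\xi|>\Gamma$ with probability at most $2e^{B'-\Gamma/2}\le1/4$.

By Hoeffding's inequality, $|\widetilde D_e-D_e|\le\Gamma$ except with probability $e^{-r/8}$. Condition on the midpoint samples, and suppose that this bound holds for every edge.

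The flips in the two sequences are now independent, with heads probabilities
$$\alpha=\int\min\{p_a,\,e^{D_e-\widetilde D_e}p_b\}\,d\nu,\qquad\beta=\int\min\{p_b,\,e^{\widetilde D_e-D_e}p_a\}\,d\nu=e^{\widetilde D_e-D_e}\alpha .$$
Thus $D_e=\widetilde D_e+\log\alpha-\log\beta$. By Cauchy–Schwarz and (1),
$$\min\{\alpha,\beta\}\ge e^{-\Gamma}\int\min\{p_a,p_b\}\,d\nu\ge\tfrac12e^{-\Gamma}\Big(\int\sqrt{p_ap_b}\,d\nu\Big)^2\ge\kappa .$$

For the analysis, extend each sequence of flips indefinitely. By a Chernoff bound, a given sequence needs the extension with probability at most $e^{-r/4}$. For the extended sequences, (4) shows that $\widehat D_e-D_e$ is an average of $r$ independent centered variables with sub-exponential norm at most $C$. These variables are also independent across edges.

**Anchors.** We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). For independent centered variables $Y_j$ of bounded sub-exponential norm,
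$$\mathbb P\Big[\Big|\sum_ja_jY_j\Big|>t\Big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_ja_j^2},\frac t{\max_j|a_j|}\Big\}\Big).$$
The anchor indexed by $0$ is the origin, where $f$ vanishes. Lemma 4.3 therefore gives $\widehat f_v-f(\theta_v)=\sum_eb^v_e(\widehat D_e-D_e)$, and so
$$\mathbb P\big[|\widehat f_v-f(\theta_v)|>\epsilon/2\big]\le2\exp\big(-cr\epsilon^2/R_d(m)\big).$$

**Cells.** Suppose that all anchor values are accurate to $\epsilon/2$. Replacing each $\widehat f_w$ by $f(\theta_w)$ in step 3 changes $\widehat f(\theta)$ by at most $\epsilon/2$. The resulting value is $f(\theta)+\log W(\theta)$, where
$$W(\theta):=\frac1r\sum_{v\in Q}\sum_{i=1}^r\phi_\theta(X_{v,i}),\qquad\phi_\theta:=\frac{p_\theta}{\sum_{w\in Q}p_{\theta_w}} .$$
We have $\mathbb E[W(\theta)]=\int p_\theta\,d\nu=1$, and Lemma 2.1 gives $0<\phi_\theta\le e^{B'}$.

Each set $\{\phi_\theta>t\}$ is the preimage of a halfspace of $\mathbb R^{d+1}$ under the fixed map $x\mapsto(x,\log\sum_wp_{\theta_w}(x))$. These sets thus form a class of VC dimension at most $d+2$. For such a class and $r\ge C/s^2$ independent samples, all empirical frequencies are within $s$ of their means, except with probability $e^{-crs^2}$. This is the VC bound (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality.

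Apply it at each anchor with $s=2^{-d}e^{-B'}\epsilon/4$, and integrate over $t\in(0,e^{B'})$. This gives $|W(\theta)-1|\le\epsilon/4$ throughout the cell. Hence $|\log W(\theta)|\le\epsilon/2$ and $|\widehat f(\theta)-f(\theta)|\le\epsilon$.

In all, there are $O(m^d)$ failure events, each of probability at most $2\exp(-cr\epsilon^2/R_d(m))$. By the choice of $r$, their total probability is at most $\delta$. ∎

### 4.4 Proof of Theorem 3.1

Apply Theorem 3.2 and then Proposition 3.3, each with confidence parameter $\delta/2$. Both stages have fixed budgets, whether or not they succeed. Since $m\le2(\sqrt n+1)$, the total is at most $CN_d(n,\epsilon,\delta)$. ∎

## 5 Proofs of the Lower Bounds

Let $\mathbb P$ and $\mathbb P'$ be the laws of a run of the algorithm on two instances, with sampling distributions $\mu_\theta$ and $\mu'_\theta$. We may assume that the expected number of samples is finite. The chain rule and the data processing inequality give, for every event $E$ determined by the run,
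$$\mathbb E\sum_{t\le\tau}\mathrm{KL}(\mu_{\theta_t}\|\mu'_{\theta_t})=\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P[E]\log\frac1{\mathbb P'[E]}-\log2 .\tag{5}$$

### 5.1 Proof of the Active Lower Bound, Theorem 3.4

As in Simchowitz et al. (2018), we force the algorithm to solve many local testing problems at once. To obtain the extra logarithm for $d=2$, we give each perturbation a logarithmic profile and hide its center.

**The base measure.** Let $\nu_0:=\mathrm{Bin}(n,1/2)^{\otimes d}$, with log-partition function $f_0$ and sampling distributions $\mu^0_\theta$. Under $\mu^0_\theta$, the coordinates are independent with laws $\mathrm{Bin}(n,(1+e^{-\theta_i})^{-1})$. Put $Y:=X/(L\sqrt n)$, where $L=L(d)$ is chosen so that, for all $\theta\in\mathbb R^d$,
$$\mathbb E_{\mu^0_\theta}|Y-\mathbb EY|^2\le\frac d{4L^2}=\frac{e^{-8}}8.\tag{6}$$
Every point of $\mathcal Y:=(\sqrt n/L)\,[0.6,0.7]^d$ is the mean of $Y$ for some $\theta\in\Theta$. For $n\ge n_0$, the mean at $\theta=0$ is at distance greater than $1$ from $\mathcal Y$.

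**The profile.** Let $\rho:=\lceil n^{1/4}\rceil$ if $d=2$, and $\rho:=2$ if $d\ge3$. Define
$$\psi(y):=\begin{cases}1,&|y|\le1,\\1-\log|y|/\log\rho,&1\le|y|\le\rho,\\0,&|y|\ge\rho.\end{cases}$$
For every $y\in\mathbb R^d$,
$$\frac1{\log^2\rho}\sum_{j\in\mathbb Z^d:\ 1\le|y-j|\le\rho}\frac1{|y-j|^2}\le\frac C{R_d(n)},$$
because the sum is $O(\log\rho)$ for $d=2$ and $O(1)$ for $d\ge3$. The left side bounds $\sum_j|\nabla\psi(y-j)|^2$. Integrating along the segment from $y$ to $y'$ and using Cauchy–Schwarz, we get
$$\sum_{j\in\mathbb Z^d}\big(\psi(y-j)-\psi(y'-j)\big)^2\le C|y-y'|^2/R_d(n).$$
Apply this to two independent copies of $Y$. By (6),
$$\sum_{j\in\mathbb Z^d}\mathrm{Var}_{\mu^0_\theta}\big(\psi(Y-j)\big)\le C/R_d(n)\qquad\text{for all }\theta\in\mathbb R^d.\tag{7}$$

**The alternatives.** Pack $\mathcal Y$ with a grid of $K$ cubes of side $3\rho$ with integer corners, which we call *blocks*. If block $k$ has lowest corner $o_k$, let $P_k:=o_k+\{\rho,\dots,2\rho-1\}^d$. This set has $M:=\rho^d$ points, and the ball of radius $\rho$ about each of them lies in the block. For $n\ge n_0$ we can arrange that
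$$KM\ge cn^{d/2},\qquad K\ge n^{1/3}.\tag{8}$$

A *configuration* is a vector $z$ with $z_k\in P_k\cup\{\varnothing\}$ for each $k$. Its support is $\operatorname{supp}z:=\{k:z_k\ne\varnothing\}$. Define
$$G_z:=8\epsilon\sum_{k\in\operatorname{supp}z}\psi(Y-z_k),\qquad d\nu_z\propto e^{G_z}\,d\nu_0 .$$
At most one term of the sum is nonzero at any point, so $0\le G_z\le8\epsilon\le8$. Write $f_z$, $\mu^z_\theta$ and $\mathbb P_z$ for the objects associated with $\nu_z$. Write $z^{k\to j}$ for $z$ with its $k$-th entry replaced by $j$.

**A correct algorithm recovers the support.** We have $(f_z-f_0)(\theta)=h(\theta)-h(0)$, where $h(\theta):=\log\mathbb E_{\mu^0_\theta}e^{G_z}$. By (6) and Chebyshev's inequality:

- if $G_z$ vanishes on the unit ball about the mean of $Y$, then $0\le h(\theta)\le\frac{e^{-8}}8(e^{8\epsilon}-1)\le\epsilon$;
- if the mean of $Y$ equals $z_k$, then $h(\theta)\ge\mathbb E_{\mu_\theta^0}[G_z]\ge7\epsilon$.

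The first case includes $\theta=0$. Consider the maximum of $f_z-f_0$ over the parameters whose mean under $\mu^0_\theta$ lies in $P_k$. It is at least $6\epsilon$ if $k\in\operatorname{supp}z$, and at most $\epsilon$ otherwise. Thresholding the same maximum of $\widehat f-f_0$ at $3\epsilon$ gives a set $\widehat S$ with $\mathbb P_z[\widehat S=\operatorname{supp}z]\ge1-\delta$.

Suppose that $s:=|\operatorname{supp}z|\ge1$. For $k\in\operatorname{supp}z$, let $E_k:=\{\widehat S=\operatorname{supp}z\setminus\{k\}\}$. Under $\mathbb P_z$ these are disjoint error events, so $\sum_k\mathbb P_z[E_k]\le\delta$. On the other hand, $\mathbb P_{z^{k\to\varnothing}}[E_k]\ge3/4$. By (5) and Jensen's inequality,
$$\sum_{k\in\operatorname{supp}z}\mathrm{KL}(\mathbb P_{z^{k\to\varnothing}}\|\mathbb P_z)\ge s\Big(\tfrac34\log\frac s\delta-\log2\Big)\ge\frac s4\log\frac s\delta .\tag{9}$$

**Each sample carries little information.** Suppose that $z_k=\varnothing$ and $j\in P_k$, and put $g:=8\epsilon\,\psi(Y-j)$. Since $0\le g\le8$ and $d\mu^z_\theta/d\mu^0_\theta\le e^8$,
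$$\mathrm{KL}\big(\mu^z_\theta\|\mu_\theta^{z^{k\to j}}\big)=\log\mathbb E_{\mu^z_\theta}e^{g-\mathbb Eg}\le e^8\,\mathrm{Var}_{\mu^z_\theta}(g)\le e^{16}\,\mathrm{Var}_{\mu^0_\theta}(g).$$
Sum over $k$ and $j$ using (7), and apply the chain rule. With $\bar\tau:=\max_z\mathbb E_z[\tau]$, this gives
$$\sum_{k\notin\operatorname{supp}z}\frac1M\sum_{j\in P_k}\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^{k\to j}})\le\frac{C\epsilon^2\,\bar\tau}{M\,R_d(n)} .\tag{10}$$

**Averaging.** Draw the entries of $z$ independently, taking $z_k=\varnothing$ with probability $1/2$ and $z_k$ uniform on $P_k$ otherwise. The left sides of (9) and (10) have the same expectation. Indeed, given the other entries, index $k$ contributes
$$\frac1{2M}\sum_{j\in P_k}\mathrm{KL}(\mathbb P_{z^{k\to\varnothing}}\|\mathbb P_{z^{k\to j}})$$
to each. Since $s\ge K/2$ with probability at least $1/2$, we obtain
$$\frac K{16}\log\frac K{2\delta}\le\frac{C\epsilon^2\,\bar\tau}{M\,R_d(n)} .$$
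By (8), $\bar\tau\ge cN_d(n,\epsilon,\delta)$. ∎

### 5.2 Proof of the Passive Lower Bound, Theorem 3.5

For $\zeta\in[1/2,1]^d$, let $\nu_\zeta$ be the measure with coexisting phases from Section 2.1. At parameter $\theta$, its central atom $(n/2,\dots,n/2)$ has probability
$$\pi_\zeta(\theta)=\prod_{i=1}^d\frac1{1+2\cosh(n(\theta_i-\zeta_i)/2)}\le\prod_{i=1}^de^{-n|\theta_i-\zeta_i|/2}.$$
Let $\nu'_\zeta$ be obtained by multiplying the mass of this atom by $1+b$ and renormalizing, where $b:=3^d(e^{3\epsilon}-1)\le C\epsilon$. For $n\ge n_0$, the two log-partition functions differ at $\zeta$ by
$$\log(1+3^{-d}b)-\log(1+b\pi_\zeta(0))\ge3\epsilon-be^{-n/4}>2\epsilon .$$
A correct algorithm therefore distinguishes the two instances. By (5), the divergence between its runs is at least $\frac14\log(1/\delta)$.

One sample at $\theta$ contributes a divergence of
$$\log(1+b\pi_\zeta(\theta))-\pi_\zeta(\theta)\log(1+b)\le\tfrac12b^2\pi_\zeta(\theta).$$
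For any fixed $\theta$, the average of $\pi_\zeta(\theta)$ over uniform $\zeta\in[1/2,1]^d$ is at most $(8/n)^d$. The law of a passive design does not depend on $\zeta$. Averaging over $\zeta$ thus gives
$$\tfrac12b^2(8/n)^d\,\mathbb E[\tau]\ge\tfrac14\log(1/\delta),$$
which is the claim. ∎

## 6 Structural Results

### 6.1 Proof of Lemma 2.1

The function $J(\lambda):=\sum_j\lambda_jf(\theta_j)-f(\sum_j\lambda_j\theta_j)$ is concave and nonnegative on the simplex. The uniform weight vector equals $\frac1k\lambda+(1-\frac1k)\lambda'$, where $\lambda'_j:=(1-\lambda_j)/(k-1)$ is again a weight vector. Hence $\Delta(f,S)\ge J(\lambda)/k$.

For the second inequality, the arithmetic–geometric mean inequality gives
$$p_\theta=e^{J(\lambda)}\prod_jp_{\theta_j}^{\lambda_j}\le e^{J(\lambda)}\sum_j\lambda_jp_{\theta_j}.\qquad∎$$

### 6.2 Proof of Lemma 2.2

Extend $v\mapsto\theta_v$ multilinearly on each unit cube to a continuous map $\Phi:[0,m-1]^d\to\Theta$. Every value of $\Phi$ lies in a cell.

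Fix $\theta\in\Theta$. For each $i$, the $i$-th coordinate of $\Phi-\theta$ is nonpositive on the face $v_i=0$ and nonnegative on the opposite face. The Poincaré–Miranda theorem states that a continuous map with these signs has a zero. So $\theta$ is a value of $\Phi$. ∎

### 6.3 An Inequality for Log-Concave Measures

**Lemma 6.1.** *There is an absolute constant $C_0\ge1$ with the following property. If $S$ is a centered real affine function of a log-concave random vector, and $0<\eta\le1$, then*
$$\mathbb E\,e^{-\eta\max\{S,-1\}}\le1+C_0\eta^2 .$$

*Proof.* Let $\sigma^2:=\mathbb ES^2$, which we may assume is positive. Marginals of log-concave measures are log-concave, and a log-concave variable satisfies $\mathbb E|S|\ge c_1\sigma$ for an absolute $c_1>0$ (Lovász and Vempala, 2007, Section 5). Since $\mathbb ES^+=\mathbb E|S|/2$, the Paley–Zygmund inequality gives an absolute $c_2\in(0,1)$ with $\mathbb P[S\ge c_2\sigma]\ge c_2$.

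Let $\ell:=\max\{S,-1\}$. We choose a variable $\ell'$ with $-1\le\ell'\le\ell$, $\mathbb E\ell'\ge0$ and $\mathbb E\ell'^2\le c_2^{-4}$.

- If $\sigma\le c_2^{-2}$, take $\ell':=\ell$. Then $\ell'\ge S$ and $|\ell'|\le|S|$.
- Otherwise take $\ell':=\min\{\ell,1/c_2\}$. Then $|\ell'|\le1/c_2$, and $\ell'=1/c_2$ with probability at least $c_2$, so $\mathbb E\ell'\ge1-1=0$.

Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{-\eta\ell}\le\mathbb Ee^{-\eta\ell'}\le1+c_2^{-4}\eta^2$. ∎

### 6.4 Proof of Lemma 4.3

Write $m=2^k$. Let $\{v\}=Q_0\subset Q_1\subset\dots\subset Q_k=V$ be the dyadic subcubes containing $v$, and let $\bar\varphi_j$ be the average of $\varphi$ on $Q_j$. The cube $Q_{j+1}$ is the disjoint union of $2^d$ translates $Q_j+t$, so
$$\bar\varphi_j-\bar\varphi_{j+1}=2^{-d(j+1)}\sum_t\sum_{x\in Q_j}\big(\varphi(x)-\varphi(x+t)\big).$$

Expand each difference along the path from $x$ to $x+t$ that changes the coordinates in order. This path stays in $Q_{j+1}$. For fixed $t$, an edge in direction $i$ determines all coordinates of $x$ except the $i$-th, so it lies on at most $2^j$ of the paths. Its total coefficient at level $j$ is therefore at most $2^{-(d-1)j}$ in absolute value.

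Summing over $j$ expresses $\varphi(v)-\bar\varphi_k$ through edge differences, with coefficients $a^v_e$. If $j\ge0$ is least with $e\subset Q_{j+1}$, then $|a^v_e|\le2\cdot2^{-(d-1)j}$. At most $d\,2^{d(j+1)}$ edges have this value of $j$. Hence
$$\sum_e(a^v_e)^2\le4d\,2^d\sum_{j=0}^{k-1}2^{(2-d)j}\le CR_d(m).$$
The average $\bar\varphi_k$ does not depend on $v$, so $b^v:=a^v-a^0$ has the required properties. ∎

## A Additional Remarks

**Remark A.1 (The cost of one value).** The following standard argument gives the bound used in Section 3.1; compare Kolmogorov (2018). Let $n\ge17$ and $\lambda:=17\epsilon/n$. Compare the measure $\nu_0$ of Section 5.1 with its tilt by $e^{\lambda x_1}$. With $s(t):=(1+e^{-t})^{-1}$, their log-partition functions differ at $(1,0,\dots,0)$ by
$$n\int_0^\lambda\big(s(1+t)-s(t)\big)\,dt\ge n\lambda/8>2\epsilon .$$
Since $\partial_1^2f_0\le n/4$, each sample contributes a divergence of at most $n\lambda^2/8$. By (5), estimating this one value takes $\Omega(n\log(1/\delta)/\epsilon^2)$ samples.

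**Remark A.2 (Down to zero temperature).** The counting literature uses a different normalization. Its $d$-parameter form is that $\nu$ is supported on $(\{0\}\cup[1,h])^d$, that $\nu(\{0\})\ge e^{-q}$ with $q,h\ge2$, and that $\theta$ ranges over $(-\infty,0]^d$. In this model, Theorem 3.1 implies that
$$q^{d/2}\epsilon^{-2}\,\mathrm{polylog}\big(qh/(\epsilon\delta)\big)$$
samples suffice to learn $f$ on the whole orthant.

To see this, put $t:=\lceil q+C\log(qh/(\epsilon\delta))\rceil$ and $\upsilon:=de^{q-t}$. Since $f\ge-q$ on the orthant, $\mu_\theta[\,|\theta_i|X_i\ge t\,]\le e^{q-t}$. In particular, when $\theta_i=-t$ we have $X_i=0$ except with this probability. Raising all coordinates below $-t$ to $-t$ therefore changes $f$ by at most $-\log(1-\upsilon)\le2\upsilon$. It remains to treat $[-t,0]^d$.

Cut $[-t,0]$ into $J=O(\log(th))$ intervals, namely $[-1/h,0]$ and intervals $[-a',-a]$ with $a'\le2a$. Consider a product box with side lengths $s_1,\dots,s_d$. At every parameter in the box, the event $\{s_iX_i\le t\text{ for all }i\}$ has probability at least $1-\upsilon$. Conditioning $\nu$ on this event changes differences of $f$ within the box by at most $2\upsilon$, and changes each sampling distribution by at most $\upsilon$ in total variation. After an affine change of coordinates, the conditioned model is an instance of our problem with $n=t$.

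Apply Theorem 3.1 in each box, with accuracy $\epsilon/(8dJ)$ and confidence parameter $\delta/(2J^d)$. The segment from $0$ to any $\theta\in[-t,0]^d$ splits into at most $dJ$ pieces, each inside one box. Adding the estimated differences along it gives an error of at most $\epsilon/4+O(J\upsilon)$. For $C$ large, this is at most $\epsilon$, and $\upsilon$ times the total number of samples is at most $\delta/2$. The guarantee therefore transfers to the unconditioned model.
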